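\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Pairing Proof that SPST Outperforms FCFS for Equal Job Sizes, Two-Point Interarrival Times and Fast Decaying Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit a theorem of Shree, Mandal, Chatterjee and Jagannathan on a discrete-time single server queue with jobs of size $j$, interarrival times $j+1\pm\delta$ for an integer $1\le\delta\le j/2$, and reward $\exp(-\kappa W)$ for a sojourn time $W$. It states that, for $\kappa\ge\log_e 2$, the shortest predicted sojourn time (SPST) discipline earns at least as much as first come first serve (FCFS) in every busy period. We give a short proof by pairing delayed jobs with their successors. The same pairing lowers the threshold to $\log_e\frac{1+\sqrt5}{2}$, the least one for which this busy period inequality holds for all such $j$ and $\delta$.
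\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} order in which a server takes up its jobs decides how long each of them stays in the system. If only the mean sojourn time matters, the best rule is to serve the job with the shortest remaining processing time \cite{Schrage1968}. The mean is the wrong objective when the value of a job decays nonlinearly with its delay, as in the following settings.
\begin{enumerate}
\item Quantum communication: A buffered qubit decoheres. In the erasure model of \cite{Jagannathan2019}, it survives a sojourn time $W$ with probability $\exp(-\kappa W)$.
\item Real-time media: A packet is of little use once its playback time has passed, so prompt delivery of some packets can be worth more than moderately late delivery of all.
\end{enumerate}
This paper simplifies the analysis of a discipline designed for such rewards.

\subsection{Related work and Motivation}
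Comparisons of disciplines under nonlinear criteria go back at least to Kingman \cite{Kingman1962}, who showed that first come first serve (FCFS) minimizes the variance of the waiting time among non-preemptive work conserving disciplines that ignore job sizes. Convex orderings of sojourn times are developed in \cite{Shanthikumar1987}, and related arguments are applied to noisy quantum memories in \cite{Chandra2022}. Decaying rewards have also been studied for non-preemptive myopic policies \cite{Master2016} and for the timing of qubit generation \cite{Priyanka2026}.

The closest work is that of Shree, Mandal, Chatterjee and Jagannathan \cite{Shree2022}, who introduced the preemptive discipline \emph{shortest predicted sojourn time} (SPST). For the queue of section \ref{sec:model} and $\kappa\ge\log_e2$, their main theorem \cite[Theorem~2]{Shree2022} says that SPST earns at least as much as FCFS in each busy period. Convexity of the reward does not explain this, since the inequality can fail for small $\kappa$.

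Their proof, the only one we know of, cuts a busy period into blocks of short and of long interarrival times. It then counts the jobs that never wait, through two cases and four parity subcases. Two further lemmas and a refined bound for FCFS are needed when the number of jobs is even. Our aim is to remove this counting.

\subsection{Contributions}
We prove the theorem of \cite{Shree2022} in full from two facts about SPST in that queue. Of two consecutive jobs, at least one never waits. The last job of a busy period leaves no later than it does under FCFS. Hence any job that is worse off under SPST has a successor that never waits, and the reward of this successor alone covers what FCFS earns from both. The proof uses no blocks, no count of jobs and no parity cases, and it assumes no result of \cite{Shree2022}.

Several ingredients are due to \cite{Shree2022}: the notion of a priority job, the observation that FCFS delays every job of a busy period but the first, the trade of one undelayed job against two delayed ones, and the renewal argument. Our two lemmas are counterparts of Claim~1(c,d) and Lemma~3 there. What we add is the pairing, and the observation that the last job is the only delayed job whose departure under SPST has to be examined.

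It is remarked in \cite{Shree2022} that $\log_e2$ is not a sharp threshold. As a by-product, we find the sharp threshold for the busy period inequality to hold for all parameters $j,\delta$ of the model. It is the logarithm of the golden ratio.

\subsection{Organization}
Section \ref{sec:model} fixes the model. Section \ref{sec:stochastic} defines SPST and states the guarantee, which is proved in section \ref{sec:proof}. The Appendix proves the two lemmas, in one paragraph each, and then the sharp threshold.

\section{System Model}\label{sec:model}
The queue is that of \cite[Sections II and IV-C]{Shree2022}. Time is divided into slots $[t,t+1)$ with $t$ an integer. In each slot that begins with a job present, the server gives one unit of service to one job. A job can be served in the slot that begins at its arrival, and a preempted job keeps the service it has received.

Every job has the same integer size $j$. Jobs arrive at integer times $a_1<a_2<\cdots$ to an initially empty system. The interarrival times $Y_i=a_{i+1}-a_i$ are independent, with
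\begin{equation*}
Y_i=\begin{cases}
j+1-\delta & \text{with probability } 1/2,\\
j+1+\delta & \text{with probability } 1/2,
\end{cases}
\end{equation*}
where $0<\delta\le j/2$. Since time is discrete, $\delta$ is an integer.\footnote{This is also used in \cite[Lemma~5(b)]{Shree2022}, and the theorem needs it. In continuous time with $j=4$ and $\delta=3/2$, the busy period with arrivals at $0,3.5,7$ has sojourn times $4,8.5,4$ under SPST and $4,4.5,5$ under FCFS, and FCFS earns more at $\kappa=\log_e2$.}

The sojourn time of a job runs from its arrival to its departure, and is at least $j$. A job with sojourn time $W$ earns $f(W)=\exp(-\kappa W)$, where $\kappa>0$.

\section{Stochastic Arrivals}\label{sec:stochastic}
We compare two disciplines on the same arrival sequence. FCFS serves the jobs to completion in order of arrival. The other discipline is as follows.

\subsection{Shortest predicted sojourn time (SPST)}
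\begin{definition}[SPST \cite{Shree2022}]
The predicted sojourn time of a job present at time $t$ is its age plus its remaining size. In each slot, SPST serves the job for which this sum is least. Ties go to the earliest arrival.
\end{definition}

\subsection{Analytical guarantee}
Let $\bar r_\pi$ be the almost sure limit, as $m\to\infty$, of the average reward of the first $m$ jobs under $\pi\in\{SPST,FCFS\}$.

\begin{proposition}[{\cite[Proposition~1]{Shree2022}}]\label{prop:average}
In the queue of section \ref{sec:model}, if $\kappa\ge\log_e2$, then $\bar r_{SPST}\ge\bar r_{FCFS}$.
\end{proposition}

This follows from a sample path statement about busy periods.

\begin{definition}[Busy period]
A busy period starts with an arrival that finds no unfinished job. It ends at the first later time $t$ by which all jobs that arrived strictly before $t$ have departed. Its length $L$ is the number of jobs served in it.
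\end{definition}

The unfinished work does not depend on the order of service, so the two disciplines have the same busy periods. As in \cite{Shree2022}, an arrival at the very end of a busy period starts a new one. (Merging such periods would only add up instances of the inequality below.) Let $R_\pi$ be the total reward of the jobs of a busy period under $\pi$.

\begin{theorem}[{\cite[Theorem~2]{Shree2022}}]\label{thm:main}
In the queue of section \ref{sec:model}, if $\kappa\ge\log_e2$, then $R_{SPST}\ge R_{FCFS}$ in every busy period.
\end{theorem}

To deduce proposition \ref{prop:average}, note that Hoeffding's inequality \cite{Hoeffding1963} gives
\begin{equation*}
\mathbb P(L>m)\le\mathbb P(Y_1+\cdots+Y_m<mj)\le e^{-m/(2\delta^2)}.
\end{equation*}
Thus busy periods end almost surely, and $\mathbb E[L]<\infty$. The pairs $(L,R_\pi)$ of successive busy periods are i.i.d., and each job earns between $0$ and $1$. The renewal reward theorem \cite[Chapter~5]{Gallager2013}, with time counted in jobs, yields $\bar r_\pi=\mathbb E[R_\pi]/\mathbb E[L]$. The denominator does not depend on $\pi$, and theorem \ref{thm:main} orders the numerators.

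\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
Fix a busy period and number its jobs $1,\dots,n$ in order of arrival. Write $W_i$ for the sojourn time of job $i$ under SPST, and $F_i$ for that under FCFS. We begin with three observations.
\begin{enumerate}[(i)]
\item\label{obs:gap} Since $\delta\le j/2$, we have $a_{i+2}-a_i\ge2(j+1-\delta)\ge j$.
\item\label{obs:fcfs} Each job $i>1$ finds an unfinished job on arrival. Under FCFS it waits for at least one slot, so $F_i\ge j+1$.
\item\label{obs:wait} The predicted sojourn time of a job is $j$ plus the time it has waited so far, that is, the time it has been present without being served. So SPST serves the job that has waited least. This time stays fixed for the job in service and grows for the others, so only a new arrival can preempt.
\end{enumerate}

\begin{definition}[Priority job \cite{Shree2022}]
Job $i$ is a priority job if it never waits under SPST, that is, if $W_i=j$.
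\end{definition}

The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lem:previous}
If job $i$ is not a priority job, then $i>1$, job $i-1$ is a priority job, and $a_i<a_{i-1}+j$.
\end{lemma}

\begin{lemma}\label{lem:last}
The last job satisfies $W_n\le F_n$.
\end{lemma}

\begin{proof}[Proof of theorem \ref{thm:main}]
Pair each non-priority job $i<n$ with job $i+1$. By lemma \ref{lem:previous}, $i>1$, and no two consecutive jobs are both non-priority. So $i+1$ is a priority job, and the pairs are disjoint. By $e^{\kappa}\ge2$ and observation \ref{obs:fcfs}, each pair satisfies
\begin{align}
f(W_i)+f(W_{i+1})\ge f(j)&\ge2f(j+1)\nonumber\\
&\ge f(F_i)+f(F_{i+1}).\label{eq:pair}
\end{align}
An unpaired job $k$ is either a priority job, in which case $W_k=j\le F_k$, or the last job, to which lemma \ref{lem:last} applies. Hence $f(W_k)\ge f(F_k)$. Summing over the pairs and the unpaired jobs gives $R_{SPST}\ge R_{FCFS}$.
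\end{proof}

\begin{remark}
The same proof covers every finite busy period of jobs of size $j$ with distinct integer arrival times satisfying $a_{i+2}-a_i\ge j$, and every nonnegative non-increasing reward with $f(j)\ge2f(j+1)$.
\end{remark}

In the queue of section \ref{sec:model}, the two jobs of a pair cannot both have sojourn time $j+1$ under FCFS. Using this in \eqref{eq:pair} gives the following refinement, on which the proof above does not depend.

\begin{proposition}\label{prop:sharp}
Let $\varphi=(1+\sqrt5)/2$. In the queue of section \ref{sec:model}, theorem \ref{thm:main} and proposition \ref{prop:average} hold for all $\kappa\ge\log_e\varphi$. If $0<\kappa<\log_e\varphi$, $\delta=2$ and $j$ is large enough in terms of $\kappa$, then a busy period has $R_{SPST}<R_{FCFS}$ with positive probability.
\end{proposition}

\section{Conclusion}
For equal job sizes and the two-point interarrival times of \cite{Shree2022}, the comparison of SPST with FCFS reduces to an inequality for two consecutive jobs. This recovers the guarantee for $\kappa\ge\log_e2\approx0.693$ and extends it to $\kappa\ge\log_e\varphi\approx0.481$. The latter constant is sharp for the busy period inequality taken over all $j$ and $\delta$. We do not determine the best threshold for a given $j$ and $\delta$, or for the long-term average reward. Unequal job sizes would need another argument, as observation \ref{obs:wait} then fails.

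\section*{Appendix}
The notation and the observations are those of section \ref{sec:proof}.

\subsection{Proof of lemma \ref{lem:previous}}
A job that SPST serves on arrival is a priority job: by observation \ref{obs:wait} only a new arrival could preempt it, and, having waited zero time, it wins the tie with every new arrival. So if job $i$ is not a priority job, the slot beginning at $a_i$ goes to some job $k<i$. At time $a_i$ job $i$ has waited zero time, and hence so has job $k$. Thus job $k$ was served on arrival and is a priority job. It is still in service at $a_i$, so $a_i<a_k+j$. Observation \ref{obs:gap} now forces $k=i-1$. \qed

\subsection{Proof of lemma \ref{lem:last}}
If job $n$ is a priority job, then $W_n=j\le F_n$. Otherwise, by lemma \ref{lem:previous}, SPST serves job $n-1$ throughout $[a_{n-1},a_{n-1}+j)$, and job $n$ arrives strictly inside this interval. When the interval ends, job $n$ has waited less than $j$, whereas every earlier job still present has waited through all of its $j$ slots. So job $n$ is served next. As the busy period has no further arrival, it departs at $a_{n-1}+2j$. It cannot depart sooner under FCFS, which serves job $n-1$ and then job $n$, starting no earlier than $a_{n-1}$. \qed

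\subsection{Proof of proposition \ref{prop:sharp}}
Put $x=e^{-\kappa}$, so that $\kappa\ge\log_e\varphi$ if and only if $x+x^2\le1$. Suppose that this holds, and take a pair $(i,i+1)$ from the proof of theorem \ref{thm:main}. Lemma \ref{lem:previous} gives $Y_{i-1}<j$. Hence $\delta>1$, and no interarrival time equals $j$. Under FCFS the two jobs depart $j$ slots apart, so $F_{i+1}-F_i=j-Y_i\ne0$. Thus $F_i$ and $F_{i+1}$ are distinct integers, both at least $j+1$, and
\begin{equation*}
f(F_i)+f(F_{i+1})\le x^{j+1}+x^{j+2}\le x^j=f(W_{i+1}).
\end{equation*}
This replaces \eqref{eq:pair}. The rest of the proofs of theorem \ref{thm:main} and proposition \ref{prop:average} is unchanged.

Now let $0<\kappa<\log_e\varphi$, $\delta=2$ and $j\ge4$. With probability $1/8$, the three interarrival times following the start of a busy period are $j-1$, $j-1$ and $j+3$. The busy period then has three jobs, with sojourn times $j$, $j+1$, $j+2$ under FCFS. Under SPST the third job preempts the second, and the sojourn times are $j$, $2j+1$, $j$. Therefore
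\begin{equation*}
R_{SPST}-R_{FCFS}=x^j\left(1+x^{j+1}-x-x^2\right).
\end{equation*}
Since $x<1$ and $x+x^2>1$, this is negative for all large $j$. \qed

\end{document}
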